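\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[body={16cm,24cm}, top=2cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\SUPP}{\mathrm{SUPP}}
\newcommand{\Ga}{\Gamma_{\rm alg}}
\newcommand{\Gs}{\Gamma_{\rm supp}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Iterative support shrinking for non-Lipschitz image decomposition: worst-case energy ratios and Hilbert curve examples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}
Guo, Xue and Wu proposed a two-stage segmentation method whose first stage minimizes a non-Lipschitz decomposition energy by iterative support shrinking, started at the observed image. They proved convergence to a critical point. We study how far the energy of that point can be from the global minimum. We consider the potential $t^p$, images with $N$ pixels, exactly solved subproblems, and fixed positive Tikhonov and proximal parameters. For $1/2<p<1$, the worst-case ratio of the two energies has exact order $N^{1/(2+p)}$. For $p=1/2$, the value used in their experiments, it is $N^{2/5}$ up to a logarithmic factor. For $p<1/2$ it is at least of order $N^{2/5}$, and our upper bound does not match. The lower bounds hold on open sets of images built from a Hilbert curve. There the first iteration irreversibly merges two large phases that every global minimizer separates. We also determine, for every $0<p<1$, the exact order of the best ratio available to any method that only shrinks the gradient support of the observed image. It is $N^{1/3}$ for $p>1/2$, $N^{1/3}(\log N)^{-2/3}$ for $p=1/2$, and $N^{(3-2p)/(10-8p)}$ for $p<1/2$.

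\section{Introduction}

A two-stage segmentation method first replaces an image by a simpler one and then thresholds the result \cite{CCZ}. In the method of Guo, Xue and Wu \cite{GXW}, the simpler image is the piecewise constant component of a non-Lipschitz decomposition. It is computed by an iterative support shrinking algorithm with proximal linearization, called ISSAPL-ID. The main theorem of \cite{GXW} says that the iterates converge to a critical point of the energy.

Criticality is a weak property in this model. Since the potential has infinite slope at zero, even a constant image, with the right smooth component, is critical for every input. Moreover, the algorithm never reopens an edge that it has closed. It is therefore natural to ask whether the convergence theorem can be strengthened to a guarantee on the energy reached, and how good such a guarantee could be.

In this paper we prove such a guarantee for the potential $t^p$, and construct images showing that for $p\ge 1/2$ its exponent cannot be improved. We then determine how much of the loss is unavoidable for any method that shrinks the support of the input.

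\subsection{Related work}

Lower bounds for the nonzero gradients of local minimizers were established in \cite{Nik,CNZ}, and for isotropic regularizers in \cite{ZW}. Bounds of this type motivate support shrinking, which was combined with iteratively reweighted $\ell_1$ minimization \cite{CWB} for sparse recovery in \cite{LZW} and for image restoration in \cite{ZJW}. The paper \cite{GXW} extends it to image decomposition. Wu, Lin and Zhao \cite{WLZ} later treated anisotropic regularizers and inexact subproblems. The convergence theorems in these works assert stationarity of the limit, and the rates in \cite{WZW} measure the distance to that limit. We know of no earlier bound, upper or lower, on the ratio between the energy reached by gradient support shrinking and the global minimum.

Approximation ratios are standard for discrete labeling problems, where they are proved for graph cut and linear programming methods \cite{BVZ,KT}. Examples of failure for iteratively reweighted least squares in sparse recovery are given in \cite{ABH}. These results concern other algorithms and other models.

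Several of our tools are classical. Rounding at random thresholds is familiar from labeling problems \cite{KT}. Sums of powers of label differences over a square array, and numberings that make them small, were studied by Mitchison and Durbin \cite{MD}; our estimate for the Hilbert numbering is of this kind. Testing the optimality condition with an image adapted to the current gradients is the method of the lower bound theory \cite{ZW,GXW}.

\subsection{Our contribution and paper organization}

Under Assumption \ref{ass} below, we obtain the following results.
\begin{enumerate}[1.]
\item For $p\ge1/2$, one iteration of ISSAPL-ID already comes within a factor $O(N^{1/(2+p)})$ of the global minimum, for every input. A weaker bound holds for $p<1/2$.
\item On an open set of images, no number of iterations does better. This is exact up to a constant for $p>1/2$, and up to a logarithmic factor for $p=1/2$. On these images the segmentation fails, although thresholding a global minimizer succeeds.
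\item For every $0<p<1$, we find the exact order of the loss caused by the support constraint alone. It is a power of $N$, up to a logarithm at $p=1/2$, and its exponent is strictly smaller than that of ISSAPL-ID.
\end{enumerate}

Section \ref{sec:overview} recalls the model and states the results. Section \ref{sec:upper} proves the upper bounds, and Section \ref{sec:lower} constructs the worst-case images. Section \ref{sec:concl} concludes. A discrete Sobolev inequality is proved in the Appendix.

\subsection*{Notations}

Images are real functions on the periodic grid $J=\{0,\dots,n-1\}^2$, and $N=n^2$. With $e_1=(1,0)$ and $e_2=(0,1)$, let
$$D_iu=(u_{i+e_1}-u_i,\;u_{i+e_2}-u_i),\qquad R(u)=\sum_{i\in J}\|D_iu\|^p,$$
where $\|\cdot\|$ is the Euclidean norm. The edges of the grid are the pairs $\{i,i+e_1\}$ and $\{i,i+e_2\}$. We write $|\Delta_eu|$ for the absolute difference of $u$ across the edge $e$, so that
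$$R(u)\le\sum_e|\Delta_eu|^p\le 2R(u).$$
As in \cite{GXW}, $H$ is the periodic discrete Hessian, $\Omega_1(u)=\{i:D_iu\ne0\}$, and $\Omega_0(u)=J\setminus\Omega_1(u)$. We put
$$\cC(u)=\{w:\ D_iw=0\ \text{ for all } i\in\Omega_0(u)\}.$$
Any function applied pixelwise to $u$ gives an element of $\cC(u)$. The mean of $u$ is $\bar u$, its positive and negative parts are $u_\pm\ge0$, and $\|u\|_M^2=\langle Mu,u\rangle$.

We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on the numbers $p,\rho,\mu_0$ of Assumption \ref{ass}, and $A\asymp B$ if $A\lesssim B\lesssim A$. The following sum occurs in both the upper and the lower bounds:
\begin{equation}\label{Lambda}
\Lambda_L:=\sum_{m=1}^L2^{m(1-2p)}\asymp
\begin{cases}1,&p>1/2,\\ L,&p=1/2,\\ 2^{L(1-2p)},&p<1/2.\end{cases}
\end{equation}

\section{An overview of the problem and the main results}\label{sec:overview}

\subsection{The decomposition model and the algorithm}

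For an observed image $f$, the model of \cite{GXW} with potential $t^p$ is
$$\min_{u,v}\ F(u,v)=\frac12\|f-u-v\|^2+\alpha R(u)+\frac\beta2\|Hv\|^2+\frac\gamma2\|v\|^2 .$$
Minimization in $v$ gives
$$\cF(u):=\min_vF(u,v)=\frac12\|f-u\|_M^2+\alpha R(u),\qquad M=I-\big((1+\gamma)I+\beta H^TH\big)^{-1}.$$
The matrix $M$ satisfies $0\prec M\preceq I$ and has the constant image as an eigenvector. Let $\mu$ be its smallest eigenvalue on images of mean zero. Then
\begin{equation}\label{M}
\mu\|w-\bar w\|^2\le\|w\|_M^2\le\|w\|^2 .
\end{equation}

The subproblems of ISSAPL-ID have no proximal term in $v$, so $v$ can be eliminated from them in the same way. The algorithm becomes $u^0=f$ and
\begin{equation}\label{alg}
u^{k+1}=\mathop{\rm argmin}_{u\in\cC(u^k)}\ \frac12\|f-u\|_M^2+\alpha p\sum_{i\in\Omega_1(u^k)}\|D_iu^k\|^{p-1}\|D_iu\|+\frac\rho2\|u-u^k\|^2,
\end{equation}
with $F(u^k,v^k)=\cF(u^k)$ for $k\ge1$. The spaces $\cC(u^k)$ decrease. By concavity of $t^p$, the objective in \eqref{alg} plus a constant majorizes $\cF$ on $\cC(u^k)$, with equality at $u^k$. Hence $\cF(u^k)$ is nonincreasing for $k\ge0$.

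\begin{assumption}\label{ass}
\begin{enumerate}[(i)]
\item The numbers $p\in(0,1)$, $\rho>0$ and $\mu_0>0$ are fixed.
\item The parameters $\alpha,\beta,\gamma>0$ may depend on $n$, subject to $\mu\ge\mu_0$.
\item The iteration starts at $f$ and each subproblem is solved exactly, as in the analysis of \cite{GXW}.
\end{enumerate}
\end{assumption}

\begin{remark}
The Fourier symbol of $H^TH$ gives $\mu=\lambda/(1+\lambda)$ with $\lambda=\gamma+16\beta\sin^4(\pi/n)$. So (ii) holds for any fixed $\gamma>0$. It also holds, uniformly in $\gamma$, if $\beta/n^4$ is bounded below. Our constants deteriorate as $\mu_0\to0$, and all results are asymptotic in $n$.
\end{remark}

\subsection{The main results}

For nonconstant $f$, define
$$\OPT(f)=\min\cF,\qquad \SUPP(f)=\min_{u\in\cC(f)}\cF(u),\qquad \ALG(f)=\lim_{k\to\infty}\cF(u^k).$$
These quantities satisfy
\begin{equation}\label{chain}
0<\OPT(f)\le\SUPP(f)\le\ALG(f)\le\cF(u^1)\le\alpha R(f).
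\end{equation}
Here $\SUPP(f)$ is the least energy available to any method that starts at $f$ and only shrinks the gradient support, whatever its weights and running time. The worst-case ratios are
$$\Ga=\sup_f\frac{\ALG(f)}{\OPT(f)},\qquad \Gs=\sup_f\frac{\SUPP(f)}{\OPT(f)} .$$
Replacing $(f,u,\alpha)$ by $(sf,su,s^{2-p}\alpha)$ multiplies every objective above by $s^2$. The ratios therefore do not depend on $\alpha$, and \emph{we take $\alpha=1$ from now on}.

\begin{theorem}\label{thm:alg}(Energy ratio of ISSAPL-ID)
Under Assumption \ref{ass}, for all sufficiently large $n$,
$$
\begin{array}{ll}
\Ga\asymp N^{1/(2+p)} & \text{if } 1/2<p<1,\\[3pt]
N^{2/5}(\log N)^{-4/5}\lesssim\Ga\lesssim N^{2/5} & \text{if } p=1/2,\\[3pt]
N^{2/5}\lesssim\Ga\lesssim N^{\max\{1/(2+p),\,(1-p)(2-p)/2\}} & \text{if } 0<p<1/2 .
\end{array}
$$
The upper bounds hold already for $\cF(u^1)/\OPT(f)$. The lower bounds hold on an open set of images.
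\end{theorem}

\begin{theorem}\label{thm:supp}(The price of support shrinking)
Under Assumption \ref{ass}, for all sufficiently large $n$,
$$\Gs\asymp K:=\begin{cases}
n^{2/3},&1/2<p<1,\\
(n/\log n)^{2/3},&p=1/2,\\
n^{(3-2p)/(5-4p)},&0<p<1/2.
\end{cases}$$
\end{theorem}

Since $K\le N^{1/3}$, the ratio $\Ga$ exceeds $\Gs$ by a positive power of $N$ for every $p$.

\section{The upper bounds}\label{sec:upper}

\subsection{What the optimal energy says about the image}

Fix a nonconstant $f$, write $E=\OPT(f)$, and let $u^*$ minimize $\cF$. Let $z$ be $u^*$ minus a median of $u^*$, and let $r$ be $f-u^*$ minus its mean. Then $f$ and $z+r$ differ by a constant. Adding a constant to $f$ shifts all iterates by that constant and changes no energy. Throughout this section we may thus assume that
\begin{equation}\label{decomp}
f=z+r,\qquad \#\{z>0\},\ \#\{z<0\}\le N/2,\qquad R(z)\le E,\qquad \|r\|^2\le 2E/\mu_0 .
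\end{equation}

\begin{lemma}\label{lem:struct}
For all $d,\varepsilon>0$,
\begin{align}
\sum_i\min\{f_i^2,d^2\}&\lesssim E+E^2d^{2-2p},\label{trunc}\\
\|f\|^2&\lesssim E+E^{2/p},\label{norm}\\
\sum_{i:\ \|D_if\|>\varepsilon}\|D_if\|^p&\lesssim E+\varepsilon^{p-2}E .\label{big}
\end{align}
\end{lemma}
\begin{proof}
Lemma \ref{lem:sob} in the Appendix, applied to $\min\{z_\pm,s\}$, gives
$$s\sqrt{\#\{z_\pm\ge s\}}\le\sum_e\min\{|\Delta_ez|,s\}\le 2s^{1-p}E .$$
Hence $\#\{|z|\ge s\}\le8E^2s^{-2p}$, and
$$\sum_i\min\{z_i^2,d^2\}=\int_0^d2s\,\#\{|z|\ge s\}\,ds\lesssim E^2d^{2-2p}.$$
With the bound on $r$, this proves \eqref{trunc}. The count vanishes once $s^{2p}>8E^2$, so $\|z\|_\infty\lesssim E^{1/p}$. Taking $d=(9E^2)^{1/(2p)}$ in the last display gives \eqref{norm}.

Suppose that $\|D_if\|>\varepsilon$. Either $\|D_if\|\le2\|D_iz\|$, or $\|D_if\|\le2\|D_ir\|$. In the second case $\|D_if\|^p\le4\varepsilon^{p-2}\|D_ir\|^2$. Summation, with $\sum_i\|D_ir\|^2\le8\|r\|^2$, proves \eqref{big}.
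\end{proof}

\subsection{The first iterate of ISSAPL-ID}

Put $B=M+\rho I$, and $\omega_i=p\|D_if\|^{p-1}$ for $i\in\Omega_1(f)$. The first iterate is the unique minimizer over $\cC(f)$ of
\begin{equation}\label{G}
G(u)=\frac12\|f-u\|_B^2+W(u),\qquad W(u)=\sum_{i\in\Omega_1(f)}\omega_i\|D_iu\| .
\end{equation}

\begin{lemma}\label{lem:small}
There is $E_0\in(0,1]$, depending only on $p,\rho,\mu_0$, such that $\cF(u^1)\lesssim E$ whenever $E\le E_0$.
\end{lemma}
\begin{proof}
Let $\sigma=\|f-\bar f\|$. For $E\le1$, \eqref{norm} gives $\sigma\lesssim\sqrt E$. Take $u\in\cC(f)$ with median $c$. Applying Lemma \ref{lem:sob} to $(u-c)_\pm$, we get $\|u-c\|\le\sqrt2\sum_i\|D_iu\|$. The image $B(f-\bar f)$ has mean zero, and $\omega_i\ge p(\sqrt8\sigma)^{p-1}$. Therefore
$$G(u)-G(\bar f)\ge W(u)-\langle B(f-\bar f),u-c\rangle
\ge\Big(p(\sqrt8\sigma)^{p-1}-\sqrt2(1+\rho)\sigma\Big)\sum_i\|D_iu\| .$$
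The coefficient is positive when $E_0$ is small. Then $u^1$ is the constant image $\bar f$, and $\cF(u^1)\le\sigma^2/2\lesssim E$.
\end{proof}

The next lemma bounds the linearized energy independently of $N$.

\begin{lemma}\label{lem:lin}
If $E\ge E_0$, then $G(u^1)\lesssim E^{1+a}$, where $a=(2-p)/(2-p^2)$.
\end{lemma}
\begin{proof}
Let $\varepsilon>0$ and $d=\varepsilon^{p/2}$. Let $T$ be the continuous odd function that vanishes on $[0,d]$, is affine on $[d,2d]$, and is the identity on $[2d,\infty)$. It is $2$-Lipschitz, and $|t-T(t)|\le\min\{|t|,d\}$. Set $w=T(f)\in\cC(f)$ and $X=\sum_i\min\{f_i^2,d^2\}$. Then $\|f-w\|^2\le X$ and $\|D_iw\|\le2\|D_if\|$.

The gradient $D_iw$ vanishes unless $|f|>d$ at one of the pixels $i$, $i+e_1$, $i+e_2$. There are at most $3X/d^2$ such indices $i$. Splitting them according to whether $\|D_if\|>\varepsilon$, and using \eqref{big}, we obtain
$$W(w)\lesssim E+\varepsilon^{p-2}E+\varepsilon^pX/d^2=E+\varepsilon^{p-2}E+X .$$
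By \eqref{trunc},
$$G(u^1)\le G(w)\lesssim E\big(1+\varepsilon^{p-2}+E\varepsilon^{p(1-p)}\big).$$
For $\varepsilon=E^{-1/(2-p^2)}$, both of the last two terms in the bracket equal $E^a$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:alg}]
By Lemma \ref{lem:small}, we may assume $E\ge E_0$. Put $a'=1-p/2$. Taking $\varepsilon^2=E/N$ in \eqref{big} gives
\begin{equation}\label{Rf}
R(f)\lesssim E+\varepsilon^{p-2}E+N\varepsilon^p\lesssim E\big(1+(N/E)^{a'}\big).
\end{equation}
Let $E_1=N^{a'/(a+a')}\in[1,N]$. Since $1/a+1/a'=2+p$, we have
$$E_1^a=(N/E_1)^{a'}=N^{1/(2+p)}.$$
If $E\ge E_1$, then \eqref{chain} and \eqref{Rf} give $\cF(u^1)\lesssim N^{1/(2+p)}E$.

Now let $E_0\le E\le E_1$. As $u^1\in\cC(f)$, H\"older's inequality gives
$$R(u^1)=\sum_{i\in\Omega_1(f)}\big(\|D_if\|^{p-1}\|D_iu^1\|\big)^p\,\|D_if\|^{p(1-p)}
\le\big(W(u^1)/p\big)^pR(f)^{1-p}.$$
Lemma \ref{lem:lin} and \eqref{Rf} then yield
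$$\frac{\cF(u^1)}{E}\lesssim E^a+E^{pa}(N/E)^{(1-p)a'} .$$
The first term is at most $N^{1/(2+p)}$. The second is a multiple of a power of $E$, so it is largest at an end of $[E_0,E_1]$. It equals $N^{1/(2+p)}$ at $E_1$, and is $\lesssim N^{(1-p)(2-p)/2}$ at $E_0$. Finally, if $p\ge1/2$, then $(1-p)(4-p^2)\le2$, which says that $(1-p)(2-p)/2\le1/(2+p)$.
\end{proof}

\subsection{The best image with a smaller support}\label{sec:best}

Let $K$ be as in Theorem \ref{thm:supp}, and define $L$ by $4^L\le K^2/n<4^{L+1}$. For large $n$ we have $n^{3/5}\le K\le n^{2/3}$, so $L\asymp\log n$. Checking the three cases of \eqref{Lambda} gives
\begin{equation}\label{balance}
\Lambda_LK^{3/2}\asymp n .
\end{equation}

We will quantize $f$ with a step $\eta$. The thresholds are placed where $z$ takes few values, so that the residual $r$ creates few new edges.

\begin{lemma}\label{lem:quant}
For every $\eta>0$ and $0<s\le\eta/16$ there is $w\in\cC(f)$ with $|f_i-w_i|\le\min\{|f_i|,3\eta\}$ for all $i$, and
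$$R(w)\lesssim E+\frac{\eta^{p-1}E}{s}+\eta^{p-3/2}s^{-1/2}\sqrt E\;V(s),\qquad
V(s):=\sum_e\min\{|\Delta_ez|,s\}.$$
\end{lemma}
\begin{proof}
For $0\le\tau<2\eta$, define
$$\Theta_\tau=\{\pm(m\eta+\tau):\ m=1,2,\dots\},\qquad
w_i=\operatorname{sign}(f_i)\,\eta\,\#\{m\ge1:\ m\eta+\tau<|f_i|\}.$$
Then $w\in\cC(f)$, and the bound on $|f_i-w_i|$ holds. Also, $|\Delta_ew|/\eta$ is at most the number of points of $\Theta_\tau$ in the closed interval between the two values of $f$ on $e$.

Let $\tau=\theta+\theta'$, with $\theta$ and $\theta'$ independent and uniform on $[0,\eta)$ and $[0,s)$. For every interval $A$,
\begin{equation}\label{intens}
\mathbb E\,\#(\Theta_\theta\cap A)\le\frac{|A|}{\eta},\qquad
\mathbb E\,\#(\Theta_\tau\cap A)\le\frac{|A|}{\eta},\qquad
\mathbb E\big[\#(\Theta_\tau\cap A)\,\big|\,\theta\big]\le\frac{|A|}{s}.
\end{equation}

First consider an edge with $|\Delta_er|\le|\Delta_ez|$. By Jensen's inequality and \eqref{intens},
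$$\mathbb E|\Delta_ew|^p\le|\Delta_ef|^p\le2^p|\Delta_ez|^p.$$
For any other edge, let $i$ be an endpoint with the larger value of $|r|$. Then $|\Delta_ez|\le2|r_i|$, so both values of $f$ on the edge are within $3|r_i|$ of $z_i$. Hence $|\Delta_ew|^p\le\eta^pZ_i$, where the integer $Z_i$ counts the points of $\Theta_\tau$ within $3|r_i|$ of $z_i$. Each pixel lies on four edges. For the pixels with large residual,
$$\mathbb E\sum_{|r_i|>s}Z_i\le\sum_{|r_i|>s}\frac{6|r_i|}{\eta}\le\frac{6\|r\|^2}{s\eta}.$$
We thus have a random variable $Y\ge0$ such that
\begin{equation}\label{Y}
R(w)\le Y+4\eta^p\sum_{|r_i|\le s}Z_i,\qquad \mathbb EY\lesssim E+\eta^{p-1}E/s .
\end{equation}

If $|r_i|\le s$ and $Z_i\neq0$, then $i$ belongs to $S_\theta:=\{i:\dist(z_i,\Theta_\theta)\le4s\}$. By \eqref{intens} and the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
\mathbb E\Big[\sum_{|r_i|\le s}Z_i\,\Big|\,\theta\Big]\le\frac6s\sqrt{\#S_\theta}\,\Big(\sum_{i\in S_\theta}r_i^2\Big)^{1/2},
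\qquad \mathbb E\sum_{i\in S_\theta}r_i^2\le\frac{8s}{\eta}\|r\|^2 .
\end{equation}

It remains to estimate $\#S_\theta$. The function
$$\psi(t)=\min\{s,\,(5s-\dist(t,\Theta_\theta))_+\}$$
is even and $1$-Lipschitz. It vanishes at $0$, because $5s<\eta$. Lemma \ref{lem:sob} therefore applies to $\psi(z_+)$ and $\psi(z_-)$, and gives
$$s\sqrt{\#S_\theta}\le\sum_e\big(|\Delta_e\psi(z_+)|+|\Delta_e\psi(z_-)|\big).$$
Each difference on the right is at most $\min\{|\Delta_ez|,s\}$. It is zero unless one of two fixed numbers lies within $5s$ of $\Theta_\theta$, an event of probability at most $20s/\eta$. Consequently
$$\mathbb E\sqrt{\#S_\theta}\le40V(s)/\eta .$$

By Markov's inequality, there is a $\theta$ for which each of $\mathbb E[Y\mid\theta]$, $\sqrt{\#S_\theta}$ and $\sum_{i\in S_\theta}r_i^2$ is at most four times its mean. For this $\theta$, \eqref{Y} and \eqref{CS} show that $\mathbb E[R(w)\mid\theta]$ satisfies the claimed bound. So does $R(w)$ for some $\theta'$.
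\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:supp}]
Take
$$\eta=\max\big\{(K/n)^{1/(2-p)},\ \sqrt{KE}/n\big\}.$$
The definition of $L$ and \eqref{balance} give
\begin{equation}\label{eta}
4^L\eta^{p-2}\le K,\qquad \sqrt E/\eta\le n/\sqrt K\lesssim K\Lambda_L .
\end{equation}

Let $s_m=4^{-m}\eta$ and $V_m=s_m^{p-1}V(s_m)$, for $2\le m\le L$. Summing two geometric series shows that $\sum_ms_m^{p-1}\min\{x,s_m\}\lesssim x^p$ for all $x\ge0$. Hence $\sum_mV_m\lesssim E$. Since $\sum_{m=2}^L2^{m(1-2p)}\asymp\Lambda_L$, there is an $m$ with
$$2^{-m(1-2p)}V_m\lesssim E/\Lambda_L.$$
Apply Lemma \ref{lem:quant} with $s=s_m$. By \eqref{eta},
$$R(w)\lesssim E+4^m\eta^{p-2}E+\frac{\sqrt E}{\eta}\,2^{-m(1-2p)}V_m\lesssim KE .$$

Finally, $\|f-w\|^2\le9\sum_i\min\{f_i^2,\eta^2\}$. If $\eta=\sqrt{KE}/n$, the sum is at most $N\eta^2=KE$. Otherwise $\eta^{2-p}=K/n$ and $E\le N\eta^2/K$, and \eqref{trunc} bounds the sum by a constant times
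$$E+E\,N\eta^{4-2p}/K=E+KE.$$
In both cases $\SUPP(f)\le\cF(w)\lesssim KE$.
\end{proof}

\section{The worst-case images}\label{sec:lower}

Our images have two large phases, of intensities $0$ and $h$, joined by a chain of regions of intermediate intensity. Consecutive regions interlock like combs. Inside $\cC(f)$ the combs cannot be removed, and their long boundaries make it expensive to keep the two phases apart. A global minimizer is free to remove the combs. It must still pay for the boundaries of the chain, and folding the chain along a Hilbert curve keeps this cost small.

\subsection{The construction}

The parameters are $\varepsilon>0$, an integer $L\ge1$, and an odd integer $b\ge11$. We put
$$q=4^L,\qquad \ell=2^Lb,\qquad h=(q-1)\varepsilon,\qquad\text{and require}\quad \ell\le n/4 .$$

For $0\le x,y<\lfloor n/2\rfloor$, the \emph{block} $(x,y)$ is the $2\times2$ set of pixels whose lower left pixel is $(2x,2y)$. We call that pixel the \emph{anchor} of the block. Let $x_0=\lfloor n/8\rfloor$. Define three rectangles of blocks:
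$$A_0=\{x<x_0\},\qquad P=\{x_0\le x<x_0+\ell,\ y<\ell\},\qquad A_1=\{x\ge x_0+\ell\}.$$
Both $A_0$ and $A_1$ contain $\gtrsim N$ blocks.

Divide $P$ into $q$ square \emph{cells} of $b\times b$ blocks, and number them $Q_0,\dots,Q_{q-1}$ along the Hilbert curve. This numbering has the following properties \cite[Chapter 2]{Sagan}.
\begin{enumerate}[(H1)]
\item Consecutive cells share a side.
\item For $0\le m\le L$, each of the $4^m$ dyadic subsquares of $P$ of generation $m$ consists of $4^{L-m}$ consecutive cells.
\item $Q_0$ is the lower left cell and $Q_{q-1}$ is the lower right cell.
\end{enumerate}
Let $z$ be the image that equals $j\varepsilon$ on $Q_j$, equals $0$ on the first $2x_0$ columns of pixels, and equals $h$ elsewhere.

For $j\ge1$, give the blocks of $Q_j$ coordinates $(\xi,\zeta)\in\{1,\dots,b\}^2$, so that $\zeta=1$ is the side shared with $Q_{j-1}$. The \emph{comb} of $Q_j$ consists of
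\begin{itemize}
\item the stem $\big((b+1)/2,\,1\big)$;
\item the spine $\{2\le\xi\le b-1,\ \zeta=2\}$;
\item the teeth $\{\xi\text{ even},\ 2\le\zeta\le b-1\}$.
\end{itemize}
We define $f=z-\varepsilon$ on the combs, and $f=z$ elsewhere.

Let $U_j$ be $Q_j$ without its comb, together with the comb of $Q_{j+1}$; here $Q_0$ has no comb and there is no cell $Q_q$. We add $A_0$ to $U_0$, and $A_1$ to $U_{q-1}$. Then $f=j\varepsilon$ on $U_j$.

\begin{lemma}\label{lem:rigid}
There are disjoint sets $I_1,\dots,I_{q-1}$, each of at least $b^2/4$ pixels, with the following property. For every $u\in\cC(f)$ there are numbers $c_0,\dots,c_{q-1}$ such that
\begin{enumerate}[(i)]
\item $u_i=u_{i+e_1}=u_{i+e_2}=c_j$ for each anchor $i$ of a block of $U_j$;
\item for each $i\in I_j$, we have $u_i=c_{j-1}$, and $D_iu$ is $(c_j-c_{j-1},0)$ or $(0,c_j-c_{j-1})$.
\end{enumerate}
\end{lemma}
\begin{proof}
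We first check that $U_j$ is connected through common sides of blocks. The boundary blocks of $Q_j$, other than the stem, are connected. Each gap between two teeth reaches the side $\zeta=b$. So $Q_j$ without its comb is connected, and so is the comb. By (H1), the stem of $Q_{j+1}$ touches the middle block of a side of $Q_j$. This is not the side shared with $Q_{j-1}$, so that block lies in $U_j$. By (H3), $A_0$ and $A_1$ are attached as well.

Let $i$ be the anchor of a block of $U_j$. Since $D_if=0$, we have $u_i=u_{i+e_1}=u_{i+e_2}$. If the block to the right is also in $U_j$, then $D_{i+e_1}f=0$, so
$$u_i=u_{i+2e_1}=u_{i+e_1+e_2}.$$
If the block above is in $U_j$, we similarly get $u_i=u_{i+2e_2}=u_{i+e_1+e_2}$. Connectedness now gives (i).

Consider a tooth block of $Q_j$ with $3\le\zeta\le b-2$ and anchor $i$. Its two neighbors along the tooth lie in $U_{j-1}$, and its other two neighbors lie in $U_j$. If the tooth is vertical in the image, then
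$$u_{i+e_1}=u_{i+e_1+e_2}=c_{j-1},\qquad u_{i+2e_1}=c_j,$$
and we put $i+e_1$ into $I_j$. If the tooth is horizontal, we put $i+e_2$ into $I_j$ instead. This gives $(b-1)(b-4)/2\ge b^2/4$ pixels satisfying (ii).
\end{proof}

\begin{lemma}\label{lem:opt}
We have $\|f-z\|^2\le4\ell^2\varepsilon^2$ and $R(z)\lesssim(n+\ell\Lambda_L)h^p$.
\end{lemma}
\begin{proof}
The first bound holds because $P$ has $4\ell^2$ pixels. Among the edges not contained in $P$, only $O(n)$ carry a jump of $z$, and each jump is at most $h$.

For an edge joining two cells of $P$, let $m\in\{1,\dots,L\}$ be the first generation in which its endpoints lie in different dyadic squares. There are $2^{m+1}\ell$ edges with a given $m$. By (H2), each has $|\Delta_ez|\le4^{1-m}h$. Their total contribution is at most
$$\sum_{m=1}^L2^{m+1}\ell\,(4^{1-m}h)^p\lesssim\ell\Lambda_Lh^p.\qedhere$$
\end{proof}

\subsection{The lower bound for ISSAPL-ID}

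Let $L$ be the largest integer such that $\Lambda_Lq^{2+p}\le n$, where $q=4^L$. Then $\Lambda_Lq^{2+p}\asymp n$, and \eqref{Lambda} gives
\begin{equation}\label{q}
q^2\asymp\begin{cases}N^{1/(2+p)},&p>1/2,\\ N^{2/5}(\log N)^{-4/5},&p=1/2,\\ N^{2/5},&p<1/2.\end{cases}
\end{equation}
Let $b$ be the largest odd integer with $2^Lb\le n/4$. For large $n$, we have $b\ge11$ and $b^2\asymp N/q$. Define $\varepsilon$ and $\delta$ by
\begin{equation}\label{eps}
p\,b^2\varepsilon^{p-1}=17(1+\rho)N(q-1)\varepsilon=17(1+\rho)Nh,\qquad \delta=\tfrac13\,\varepsilon\,b^{-2/(1-p)} .
\end{equation}
Thus $\varepsilon^{2-p}\asymp q^{-2}$ and $h^{2-p}\asymp q^{-p}$. The following theorem, together with \eqref{q}, proves the lower bounds in Theorem \ref{thm:alg}.

\begin{theorem}\label{thm:collapse}(Collapse in one iteration)
Let Assumption \ref{ass} hold with $\alpha=1$, let $n$ be large, and let $f$ be built with the parameters above. Run ISSAPL-ID on any image $g$ with $\|g-f\|_\infty<\delta$. Then each iterate $u^k$, $k\ge1$, takes a single value on at least three of the four pixels of every block of $A_0\cup P\cup A_1$, the same value for all blocks. Moreover,
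$$\ALG(g)\gtrsim Nh^2,\qquad \OPT(g)\lesssim Nh^2/q^2 .$$
\end{theorem}
\begin{proof}
Let $u=u^1$, and let $G$ and $\omega_i$ be as in \eqref{G}, with $g$ in place of $f$. Since $G(u)\le G(0)$,
$$\|g-u\|_B\le\|g\|_B\le2\sqrt{1+\rho}\,nh.$$
For $t\in\mathbb R$, let $\chi$ be the indicator of $\{u>t\}$. Then $\chi\in\cC(u)\subseteq\cC(g)$, and $G$ is differentiable at $u$ along $\chi$. The derivative vanishes, so
\begin{equation}\label{cut}
\sum_{i\in\Omega_1(u)}\omega_i\frac{\langle D_iu,D_i\chi\rangle}{\|D_iu\|}=\langle B(g-u),\chi\rangle\le2(1+\rho)Nh .
\end{equation}
Every term on the left is nonnegative, because $\chi$ is a nondecreasing function of $u$.

We claim that $u\in\cC(f)$. Suppose that $D_if=0$ and $D_iu\ne0$. Then $0<\|D_ig\|\le3\delta$, and hence $\omega_i\ge pb^2\varepsilon^{p-1}$. Of the two edges that make up $D_iu$, take one with the larger difference, and choose $t$ strictly between the values of $u$ on it. The $i$th term of \eqref{cut} is then at least $\omega_i/\sqrt2$. By \eqref{eps}, this contradicts \eqref{cut}.

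Lemma \ref{lem:rigid} therefore applies to $u$. Suppose that $c_j\ne c_{j-1}$, and choose $t$ strictly between them. For $i\in I_j$ we have $\|D_if\|=\varepsilon$, so $0<\|D_ig\|\le2\varepsilon$. The $i$th term of \eqref{cut} equals $\omega_i\ge p\varepsilon^{p-1}/2$. These terms sum to at least
$$\frac{pb^2\varepsilon^{p-1}}8=\frac{17}{8}(1+\rho)Nh,$$
which again contradicts \eqref{cut}.

Thus $D_iu^1=0$ on $\Omega_0(f)\cup I_1\cup\dots\cup I_{q-1}$. The algorithm preserves these zeros. By Lemma \ref{lem:rigid}, every $u^k$ with $k\ge1$ has $c_0=\dots=c_{q-1}$, which is the first assertion.

It follows that the values of $g-u^k$ at any anchor of $A_1$ and at any anchor of $A_0$ differ by at least $h-2\delta\ge h/2$. There are $\gtrsim N$ disjoint pairs of such anchors, so \eqref{M} gives $\cF(u^k)\gtrsim Nh^2$.

Finally, we use $z$ as a competitor. By Lemma \ref{lem:opt} and $h^{2-p}\asymp q^{-p}$,
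$$\OPT(g)\lesssim N\varepsilon^2+n\Lambda_Lh^p\asymp Nh^2\Big(\frac1{q^2}+\frac{\Lambda_Lq^p}{n}\Big)\lesssim\frac{Nh^2}{q^2}.\qedhere$$
\end{proof}

\begin{remark}(The second stage)
Let $u^*$ be any global minimizer for such an image $g$. Optimality in the constant direction shows that $g-u^*$ has mean zero. So \eqref{M} gives $\|g-u^*\|^2\lesssim Nh^2/q^2$. Thresholding $u^*$ at $h/2$ therefore separates $A_0$ from $A_1$, with only $O(N/q^2)$ misclassified pixels in these two rectangles. In contrast, any thresholding of any iterate $u^k$, $k\ge1$, gives one common label to at least three quarters of the pixels of both rectangles.
\end{remark}

\subsection{The lower bound for all support shrinking methods}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:supp}]
Let $K$ and $L$ be as in Section \ref{sec:best}, so that $q\asymp K^2/n$ and $q\le K^2/n$. Let $b$ be the largest odd integer not exceeding $\sqrt{nK}/4$. Then $\ell\le K^{3/2}/4\le n/4$, so the construction is admissible for large $n$. Choose $\varepsilon$ so that $h^{2-p}=K/n$. Then
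$$Nh^2=nKh^p\asymp b^2h^p.$$

Let $u\in\cC(f)$, and put $c=c_{q-1}-c_0$ in the notation of Lemma \ref{lem:rigid}. The anchors of $A_0$ and $A_1$, together with \eqref{M}, give $\|f-u\|_M^2\gtrsim N(h-c)^2$. The sets $I_j$ and the subadditivity of $t^p$ give
$$R(u)\ge\frac{b^2}4\sum_{j=1}^{q-1}|c_j-c_{j-1}|^p\ge\frac{b^2}{4}|c|^p .$$
One of $|c|$ and $|h-c|$ is at least $h/2$. Hence $\SUPP(f)\gtrsim nKh^p$.

On the other hand, $\ell\Lambda_L\lesssim n$ by \eqref{balance}, and
$$\ell^2\varepsilon^2\asymp\frac{b^2h^2}{q}\asymp nK\cdot\frac Kn\,h^p\cdot\frac n{K^2}=nh^p .$$
Lemma \ref{lem:opt} gives $\OPT(f)\lesssim nh^p$. Therefore $\Gs\gtrsim K$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under Assumption \ref{ass} and for $p\ge1/2$, the convergence theorem of \cite{GXW} can be supplemented by an approximation guarantee of order $N^{1/(2+p)}$, and this exponent is optimal. Changing the weights or the subproblems cannot bring the ratio below the order in Theorem \ref{thm:supp}, for any $p$. A better worst-case guarantee requires a method that can create a gradient at a pixel where the observed image has none, either at initialization or later.

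Our results are worst-case statements and do not describe typical images. We have not determined the exponent of $\Ga$ for $p<1/2$, or the exact logarithmic factor in $\Ga$ at $p=1/2$.

\section{Appendix}

The following inequality is a standard consequence of the edge-isoperimetric inequality on the grid; see \cite{BL} for sharp forms of the latter. We include a proof.

\begin{lemma}\label{lem:sob}
Let $n\ge3$. If $y\ge0$ and $\#\{y>0\}\le N/2$, then $\|y\|\le\sum_e|\Delta_ey|$.
\end{lemma}
\begin{proof}
We first show that a set $S$ with $\#S\le N/2$ is joined to its complement by at least $\sqrt{\#S}$ edges. Call a row or column mixed if it meets both $S$ and its complement. A mixed line contains at least two such edges.

If $S$ contains no full line, it lies in the intersection of the $m_1$ mixed rows and the $m_2$ mixed columns. The number of edges is then at least $m_1+m_2\ge2\sqrt{\#S}$. If $S$ contains a full row, then every column not contained in $S$ is mixed. There are at least $n/2$ of these, giving at least $n\ge\sqrt{\#S}$ edges. A full column is treated in the same way.

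By Minkowski's inequality and the coarea formula,
$$\|y\|\le\int_0^\infty\sqrt{\#\{y>t\}}\,dt\le\int_0^\infty\sum_e\big|\Delta_e\mathbf 1_{\{y>t\}}\big|\,dt=\sum_e|\Delta_ey| .\qedhere$$
\end{proof}

\begin{thebibliography}{99}
\bibitem{CCZ} X. Cai, R. Chan and T. Zeng. A two-stage image segmentation method using a convex variant of the Mumford--Shah model and thresholding. \emph{SIAM J. Imaging Sci.} 6, 2013.
\bibitem{GXW} X. Guo, Y. Xue and C. Wu. Effective two-stage image segmentation: a new non-Lipschitz decomposition approach with convergent algorithm. arXiv:2009.06177, 2020.
\bibitem{Nik} M. Nikolova. Analysis of the recovery of edges in images and signals by minimizing nonconvex regularized least-squares. \emph{Multiscale Model. Simul.} 4, 2005.
\bibitem{CNZ} X. Chen, M. K. Ng and C. Zhang. Non-Lipschitz $\ell_p$-regularization and box constrained model for image restoration. \emph{IEEE Trans. Image Process.} 21, 2012.
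\bibitem{ZW} C. Zeng and C. Wu. On the edge recovery property of nonconvex nonsmooth regularization in image restoration. \emph{SIAM J. Numer. Anal.} 56, 2018.
\bibitem{CWB} E. J. Cand\`es, M. B. Wakin and S. P. Boyd. Enhancing sparsity by reweighted $\ell_1$ minimization. \emph{J. Fourier Anal. Appl.} 14, 2008.
\bibitem{LZW} Z. Liu, Y. Zhao and C. Wu. An iterative support shrinking algorithm for $\ell_p$-$\ell_q$ minimization. arXiv:1801.09867, 2018.
\bibitem{ZJW} C. Zeng, R. Jia and C. Wu. An iterative support shrinking algorithm for non-Lipschitz optimization in image restoration. \emph{J. Math. Imaging Vision} 61, 2019.
\bibitem{WLZ} C. Wu, X. Lin and Y. Zhao. On anisotropic non-Lipschitz restoration model: lower bound theory and convergent algorithm. arXiv:2105.10703, 2021.
\bibitem{WZW} H. Wang, H. Zeng and J. Wang. Convergence rate analysis of proximal iteratively reweighted $\ell_1$ methods for $\ell_p$ regularization problems. arXiv:2007.05747, 2020.
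\bibitem{BVZ} Y. Boykov, O. Veksler and R. Zabih. Fast approximate energy minimization via graph cuts. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 23, 2001.
\bibitem{KT} J. Kleinberg and \'E. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. \emph{J. ACM} 49, 2002.
\bibitem{ABH} A. Y. Aravkin, J. V. Burke and D. He. IRLS for sparse recovery revisited: examples of failure and a remedy. arXiv:1910.07095, 2019.
\bibitem{MD} G. Mitchison and R. Durbin. Optimal numberings of an $N\times N$ array. \emph{SIAM J. Algebraic Discrete Methods} 7, 1986.
\bibitem{Sagan} H. Sagan. \emph{Space-Filling Curves}. Springer, 1994.
\bibitem{BL} B. Bollob\'as and I. Leader. Edge-isoperimetric inequalities in the grid. \emph{Combinatorica} 11, 1991.
\end{thebibliography}

\end{document}
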